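# On the Local Minima of Companded Dithered Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A companded dithered quantizer is designed by descent on its compressor, and the same objective is widely used to train learned transform codes. We study the local minima of this objective under squared error. The expander and entropy code are matched to the compressor, and compressors are compared in the $L^1$ distance. For every source, almost all dither values have the same cost at a local minimum. We then fix the Lagrange multiplier and apply an arbitrarily small random smooth perturbation to any positive Schwartz density on $\mathbb R^K$. Almost surely, every local minimizer among compressors with a given bounded range is a step function that realizes a deterministic nearest neighbor quantizer. This holds in every source and latent dimension.

In the second part of the paper we consider nondecreasing scalar compressors. At fixed rate, the distortion is convex in the compressor for every source of finite variance. At variable rate and for a log-concave source, every local minimizer with no jump larger than one quantizer step is optimal among all entropy coded scalar quantizers. An example shows that this fails for general sources. Finally, for scalar sources at fixed rate, requiring the error to be uncorrelated with the source does not make randomization necessary, contrary to a conjecture of Akyol and Rose.

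**Keywords.** Source coding, subtractive dithering, compander, quantizer design, nonlinear transform coding, local minima.

## I. Introduction

Subtractive dither turns a uniform quantizer into a channel with additive uniform noise [1], [2], whose entropy coded rate is a differential entropy [3]. Akyol and Rose [4] placed such a quantizer between a compressor $g$ and an expander $w$. With unit step size and uniform noise $N$, they designed the two mappings by descent on

$$\mathbb E\|X-w(g(X)+N)\|^2+\lambda\,h(g(X)+N).$$

They offered no guarantee of global optimality, although poor local minima did not trouble their scalar experiments. They also conjectured that, in finite dimension, the best quantizer whose error is uncorrelated with the source must be randomized.

The same functional has since become a standard training objective for learned compression [5], [6]. There the dither is usually frozen after training, so the system that is used differs from the one that was optimized. Averaging shows that some frozen dither value is at least as good as the random dither [6], [7], and soft rounding interpolates between the two systems [8]. The mismatch between them is analyzed in [9]. These arguments identify the global infimum, but they do not describe the local minima, which are what a descent method seeks. Ballé *et al.* [6] observed that a trained compressor flattens around its central cell. They suggested that minimizing the loss should have this effect in every cell.

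In this paper we show that, for almost every smooth source in a sense made precise below, this flattening is complete at *every local minimum* and in every dimension. The compressor is constant on the cells of a quantizer satisfying the conditions of Chou, Lookabaugh and Gray [10]. The dither then has no effect on the reconstruction.

We next ask when the local minima are global. For scalar log-concave sources at fixed rate, the Lloyd–Max conditions have a unique solution [11], [12]. For other sources they can have many. We show that the dithered distortion is nevertheless convex on nondecreasing compressors, for every source of finite variance.

The proof uses the quadrangle inequality behind fast dynamic programming for quantizer design [13]. It also uses an idea from discrete convex analysis, that averaging over a random threshold can extend a discrete function to a convex one [14], [15].

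The variable rate case is harder, because the entropy term violates the quadrangle inequality and the number of cells is free. Earlier work treats a bounded number of levels [16], exponential and Laplacian sources [17], and finite alphabets by shortest paths [18]. For all log-concave sources, we prove that local optimality forces the cells to be wide enough to restore the inequality. Local minimizers with jumps of at most one step then lie in an explicit convex set on which the cost is convex, and they are globally optimal.

Section II fixes the model. Section III treats arbitrary dimension, and Section IV treats scalar compressors. Section V adds the constraint of uncorrelated error. Section VI discusses the scope of the results.

## II. Review of Companded Dithered Quantization

### A. Notation and Preliminaries

The source $X\in\mathbb R^K$ has finite second moment. Logarithms are natural, and the multiplier $\lambda\ge0$ is fixed. A deterministic quantizer is a measurable map $k$ from $\mathbb R^K$ to a countable set of labels. Its cost is

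$$\Phi(k)=\mathbb E\|X-\mathbb E[X\mid k(X)]\|^2+\lambda H(k(X)).$$

Give each label of positive probability a point $r_i$ and a length $\ell_i$, with $\sum_i e^{-\ell_i}\le1$. Then

$$\Phi(k)\le \mathbb E\,\varphi_{k(X)}(X),\qquad \varphi_i(x)=\|x-r_i\|^2+\lambda\ell_i. \tag{1}$$

Equality holds for the *matched* choice, in which $r_i$ is the centroid of cell $i$ and $e^{-\ell_i}$ is its probability. The inequality is strict if some $r_i$ is not the centroid.

### B. Dithering in the Companded Domain

A compressor is a measurable map $g:\mathbb R^K\to\mathbb R^m$ with $\mathbb E\|g(X)\|<\infty$. The dither $Z$ is uniform on $[0,1)^m$, independent of $X$, and known at both ends. The encoder sends $k_Z(X)$, where

$$k_z(x)=\lfloor g(x)+z\rfloor$$

coordinatewise. We call the deterministic quantizers $k_z$ the *sections* of $g$.

The decoder forms $Y=k_Z(X)-Z+\frac12\mathbf 1=g(X)+N$, where $N$ is uniform on the centered unit cube and independent of $X$. The rate is $H(k_Z(X)\mid Z)=h(Y)$ [3], and the best expander is $\mathbb E[X\mid Y]$. Since $Y$ determines both the label and the dither, the total cost is

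$$J(g)=\int_{[0,1)^m}\Phi(k_z)\,dz. \tag{2}$$

If $g$ takes values in $[0,M-1]^m$, each coordinate uses at most $M$ labels. Fixed rate quantization is this case with $\lambda=0$. The overload terms in [4] amount to clipping $g$ to such a range.

A *local minimizer* in a class of compressors is a member $g$ such that $J(g)\le J(g')$ for all members $g'$ with $\mathbb E\|g'(X)-g(X)\|$ sufficiently small.

## III. Local Minima in Arbitrary Dimension

Throughout this section, $\mathcal G_{m,M}$ is the class of all measurable compressors with values in $[0,M-1]^m$.

### A. Cost of the Sections

We first show that a small change of the compressor can imitate a change in the law of the dither. The maps used for this are of the same kind as the soft rounding maps of [8].

Let $h_1,\dots,h_m$ be bounded functions on $[0,1)$ with zero integral. For small $s\in\mathbb R^m$, put

$$\rho_s(z)=\prod_{j=1}^m\big(1+s_jh_j(z_j)\big).$$

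**Lemma 1.**

(a) *For $g\in\mathcal G_{m,M}$ there is $g_s\in\mathcal G_{m,M}$, with $\sup\|g_s-g\|=O(\|s\|)$, whose section at a uniform dither is distributed as $k_{Z'}$ with $Z'\sim\rho_s$.*

(b) *Let $B$ be integrable on $[0,1)^m$. If $s\mapsto\int B\rho_s$ is constant near $0$ for every choice of the $h_j$, then $B$ is constant almost everywhere.*

*Proof.* (a) Let $G_j$ be the distribution function of the density $1+s_jh_j$. Writing $\{y\}$ for the fractional part, define

$$\gamma_j(y)=\lfloor y\rfloor+1-G_j(1-\{y\}).$$

This map is increasing, fixes the integers, and differs from the identity by $O(|s_j|)$. Moreover,

$$\lfloor\gamma_j(y)+G_j(z)\rfloor=\lfloor y\rfloor+\mathbf 1\{G_j(z)\ge G_j(1-\{y\})\}=\lfloor y+z\rfloor .$$

Apply $\gamma_j$ to the $j$th coordinate of $g$. The claim follows because the variables $G_j(Z'_j)$ are independent and uniform.

(b) The function of $s$ is a polynomial. Hence its coefficients $\int B\prod_{j\in S}h_j$ vanish for all nonempty $S$. The indicator of an interval is a constant plus a function with zero integral. Therefore $B$ has the same average over every box. ∎

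**Theorem 1.** *For any source of finite second moment, if $g$ is a local minimizer in $\mathcal G_{m,M}$, then $\Phi(k_z)=J(g)$ for almost every $z$.*

*Proof.* By Lemma 1(a), $J(g_s)=\int\Phi(k_z)\rho_s(z)\,dz$. This polynomial is affine in each $s_j$, so it is harmonic. It has a local minimum at $0$, so it is constant. Now apply Lemma 1(b). ∎

### B. Stationarity of the Sections

Let $\psi_z(x)=\varphi_{k_z(x)}(x)$, where the functions $\varphi_i$ are matched to $k_z$. This is the cost that the section charges at $x$, and $\mathbb E\psi_z(X)=\Phi(k_z)$.

**Lemma 2.** *Let $X$ have a positive $C^1$ density $f$ on $\mathbb R^K$, and let $g$ be a local minimizer in $\mathcal G_{m,M}$. For almost every $z$, the function $\psi_z$ agrees almost everywhere with a continuous function.*

*Proof.* Let $\eta$ be a smooth vector field with compact support. For small $\delta$, the map $\chi_\delta(x)=x+\delta\eta(x)$ is a diffeomorphism. Composition with $\chi_\delta^{-1}$ preserves $\mathcal G_{m,M}$, and it moves any given compressor by an $L^1$ distance that tends to zero with $\delta$. By (1),

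$$\Phi(k_z\circ\chi_\delta^{-1})\le F_z(\delta):=\int\varphi_{k_z(x)}(\chi_\delta(x))\,f(\chi_\delta(x))\det D\chi_\delta(x)\,dx,$$

with equality at $\delta=0$.

The $\delta$-derivative of the integrand vanishes off the support of $\eta$, and it is bounded by $C(1+\psi_z(x))$ on that support. There $f$ is bounded below, and $\Phi(k_z)$ is bounded in $z$. Hence $F_z'$ is bounded uniformly in $z$ and small $\delta$, and

$$F_z'(0)=\int\Big[2(x-r_{k_z(x)})\cdot f\eta+\psi_z\operatorname{div}(f\eta)\Big]dx. \tag{3}$$

By Theorem 1, $J(g_s)=J(g)$. Thus $g_s$ is itself a local minimizer when $s$ is small. Consequently $\int F_z(\delta)\rho_s(z)\,dz$ has a local minimum at $\delta=0$, and

$$\int F_z'(0)\rho_s(z)\,dz=0 .$$

Lemma 1(b) gives $F_z'(0)=0$ for almost every $z$.

Apply this to a countable family of fields $\eta$ that is dense in $C^1_c$. For almost every $z$, (3) then shows that the distributional gradient of $\psi_z$ is $2(x-r_{k_z(x)})$. This gradient is locally bounded, so $\psi_z$ has a locally Lipschitz version. ∎

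### C. Local Minima Are Deterministic

Distinct quantizers can have exactly the same cost. For example, a symmetric mixture of three equally weighted, narrow, well separated Gaussians has two optimal one-bit thresholds $\pm t$. The compressor $\frac12(\mathbf 1\{x>-t\}+\mathbf 1\{x>t\})$ chooses between them at random and is optimal. We now show that such ties are exceptional.

Let $f_0$ be any positive Schwartz density on $\mathbb R^K$, such as a Gaussian or a finite Gaussian mixture. Let $e_1,e_2,\dots$ enumerate the sines and cosines with nonzero rational frequency vectors. Put $b_j=\epsilon_j(e_j-\int e_jf_0)$. The $\epsilon_j>0$ are any numbers small enough that $b_j$ and its derivatives up to order $j$ are bounded by $2^{-j-1}$. Define

$$f_\theta=f_0\Big(1+\sum_{j\ge1}\theta_jb_j\Big), \tag{4}$$

where the $\theta_j$ are independent and uniform on $[-1,1]$.

Each $f_\theta$ is a positive Schwartz density, and the perturbation can be made as small as desired. By uniqueness of the Fourier transform, a continuous function $\psi$ of polynomial growth with $\int\psi b_jf_0=0$ for all $j$ is constant.

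We need a finite dimensional description of the functions in Lemma 2. A *type* $\tau$ consists of an integer $n$, positive integers $\nu_1,\dots,\nu_n$, and an expression $\Lambda$ formed from $n$ variables by maxima and minima. There are countably many types.

Let $\Omega_n$ be the open set of parameters $\omega=(r_i,\ell_i)_{i\le n}$ for which the functions $\varphi_i$ in (1) are distinct. Put

$$\psi_{\tau,\omega}=\Lambda(\varphi_1,\dots,\varphi_n),\qquad 
\Psi_\tau(\omega;\theta)=\int\psi_{\tau,\omega}f_\theta+\lambda\Big(\sum_i\nu_ie^{-\ell_i}-1\Big).$$

The differences $\varphi_i-\varphi_j$ are nonzero affine functions. Hence the sets $A_i=\{\psi_{\tau,\omega}=\varphi_i\}$ partition $\mathbb R^K$ up to null sets. By dominated convergence, $\Psi_\tau$ is differentiable on $\Omega_n$, with

$$\nabla_{r_i}\Psi_\tau=2\int_{A_i}(r_i-x)f_\theta\,dx,\qquad 
\partial_{\ell_i}\Psi_\tau=\lambda\Big(\int_{A_i}f_\theta-\nu_ie^{-\ell_i}\Big). \tag{5}$$

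We call $\psi_{\tau,\omega}$ *stationary* for $\theta$ if all these derivatives vanish. In that case the second term of $\Psi_\tau$ is zero.

**Lemma 3.** *For almost every $\theta$, any two distinct stationary functions $\psi,\psi'$ satisfy $\int\psi f_\theta\ne\int\psi'f_\theta$.*

*Proof.* We first partition $\Omega_n$ into finitely many smooth manifolds, on each of which $\omega\mapsto\int\psi_{\tau,\omega}F$ is $C^\infty$ for every Schwartz function $F$.

Homogenize the affine functions $\varphi_i-\varphi_j$ with a variable $x_0$, and adjoin the coordinate forms $x_0,\dots,x_K$. The coefficients of these linear forms are polynomials in $\omega$. Partition $\Omega_n$ by the signs of all maximal minors of the coefficient matrix. Each part is semialgebraic, so it is a finite disjoint union of smooth manifolds [19]. We call these manifolds strata.

The signs of the minors determine which sign patterns the forms take [20]. On a stratum, the forms therefore cut $\mathbb R^{K+1}$ into pointed cones with a fixed face structure. Each extreme ray is spanned by a cofactor vector of $K$ fixed forms, and this vector is polynomial in $\omega$.

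Subdivide the cones barycentrically, using the sum of the ray generators of each face, and intersect with $x_0=1$. This divides $\mathbb R^K$ into finitely many pieces, and on each piece $\psi_{\tau,\omega}=\varphi_i$ for a fixed $i$. Each piece is the image of a fixed product of a simplex and an orthant, under an invertible affine map that is smooth in $\omega$. After changing variables, the rapid decay of $F$ permits any number of differentiations under the integral. This proves the smoothness claim.

Now fix two types $\tau,\tau'$, strata $S,S'$ for them, and an index $j$. On $S\times S'$, write

$$\Gamma=\Psi_\tau(\omega;\theta)-\Psi_{\tau'}(\omega';\theta)=U+\theta_jV,\qquad V=\int(\psi_{\tau,\omega}-\psi_{\tau',\omega'})\,b_jf_0 .$$

The functions $U$ and $V$ are smooth and do not depend on $\theta_j$. Let $E$ be the set of $\theta$ for which some point of $S\times S'$ satisfies

$$\Gamma=0,\qquad d\Gamma=0,\qquad V\ne0 .$$

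These three quantities are jointly continuous in $(\omega,\omega',\theta)$. Hence $E$ is the projection of a $\sigma$-compact set and is measurable.

At such a point, $\theta_j=-U/V$ and $d(-U/V)=-d\Gamma/V=0$. With the other coordinates of $\theta$ fixed, $\theta_j$ is thus a critical value of the smooth function $-U/V$ on $\{V\neq0\}$. The theorems of Sard and Fubini show that $E$ is null.

Finally, suppose that $\psi\neq\psi'$ are stationary and have equal integrals. Then $\psi-\psi'$ is not constant, so $V\ne0$ for some $j$. Thus $\theta$ lies in one of countably many null sets $E$. ∎

We can now state the main result of this section.

**Theorem 2.** *Fix $\lambda\ge0$ and a positive Schwartz density $f_0$ on $\mathbb R^K$. For almost every $\theta$, the source (4) has the following property for all $m$ and $M$.*

*For every local minimizer $g$ in $\mathcal G_{m,M}$, there is a finite partition of $\mathbb R^K$, up to null sets, into convex polyhedra $A_i$ with centroids $r_i$ and probabilities $p_i>0$ such that*

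$$A_i=\{x:\ \|x-r_i\|^2-\lambda\log p_i\le\|x-r_j\|^2-\lambda\log p_j\ \text{ for all }j\}.$$

*The compressor equals a constant $q_i$ almost everywhere on $A_i$, and $\|q_i-q_j\|_\infty\ge1$ for $i\ne j$. In particular, the reconstruction equals $r_i$ almost surely on $A_i$, regardless of the dither.*

*Proof.* Take $\theta$ as in Lemma 3. Consider a value $z$ for which the conclusions of Theorem 1 and Lemma 2 hold, and use the continuous version of $\psi_z$. Let $\varphi_1,\dots,\varphi_n$ be the distinct functions matched to the nonnull cells of $k_z$. Let $\nu_i$ count the cells with function $\varphi_i$.

The function $\psi_z(x)-\|x\|^2$ is continuous and piecewise affine, with finitely many pieces. Every such function on $\mathbb R^K$ is a maximum of minima of its pieces [21]. Thus $\psi_z=\psi_{\tau,\omega}$ for some type $\tau$.

The set $A_i$ is a union of $\nu_i$ cells. Each has centroid $r_i$ and, if $\lambda>0$, probability $e^{-\ell_i}$. By (5), $\psi_z$ is stationary. Its integral is $J(g)$ by Theorem 1. Lemma 3 now shows that $\psi_z$ is the same function $\psi$ for almost every $z$.

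Since $\psi$ determines its pieces, the $\varphi_i$ and $A_i$ do not depend on $z$ either. By Fubini's theorem we can choose $x_i\in A_i$ such that, for almost every $z$, the label $k_z(x_i)$ has a nonnull cell with function $\varphi_i$. Put $q_i=g(x_i)$.

Let $g'$ equal $q_i$ on a set $E$ of small probability and equal $g$ elsewhere. Apply (1) to each section of $g'$, with the functions matched to the corresponding section of $g$. This gives

$$0\le J(g')-J(g)\le\int_E(\varphi_i-\psi)f_\theta . \tag{6}$$

Hence $\psi=\min_i\varphi_i$, and the $A_i$ are convex polyhedra.

Suppose that $g\ne q_i$ on a nonnull subset of $A_i$. Choose a small nonnull $E$ inside this subset, lying strictly on one side of a hyperplane through $r_i$. The right side of (6) is zero.

For each $x\in E$, the labels $\lfloor g(x)+z\rfloor$ and $\lfloor q_i+z\rfloor$ differ on a set of $z$ of positive measure. So, for a set of $z$ of positive measure, the cell labeled $\lfloor q_i+z\rfloor$ gains a nonnull part of $E$ and loses nothing. Its centroid moves away from $r_i$. The second inequality in (6) is then strict, which is a contradiction. Thus $g=q_i$ almost everywhere on $A_i$.

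If $\|q_i-q_j\|_\infty<1$, the labels of $x_i$ and $x_j$ coincide for a set of $z$ of positive measure. This forces $\varphi_i=\varphi_j$ and so $i=j$. The cells of every section are therefore exactly the $A_i$, and $\lambda\ell_i=-\lambda\log p_i$. ∎

## IV. Global Optimality for Scalar Sources

We now take $K=m=1$ and, as in [4], restrict attention to monotone compressors. Let $I$ be an open interval that carries the source. Let $\mathcal M$ be the class of nondecreasing integrable compressors on $I$.

A *cut* is an initial segment of $I$. Cuts are ordered by inclusion. The two trivial cuts are denoted by $\alpha$ and $\beta$, and the others are called interior. When $X$ has a density, we identify cuts with points and write $I=(\alpha,\beta)$.

If the interval $A$ between cuts $a\le b$ has probability $p$ and centroid $\mu$, its cost is

$$c(a,b)=\mathbb E[(X-\mu)^2\mathbf 1_A]-\lambda p\log p .$$

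Null intervals have cost zero. The quadrangle inequality is

$$c(a,b)+c(a',b')\le c(a,b')+c(a',b),\qquad a\le a'\le b\le b'. \tag{7}$$

### A. Fixed Rate

For $\lambda=0$, (7) holds for every source [13]. If $(a',b)$ is null, it says that splitting a cell cannot increase distortion. Otherwise, let $\mu$ and $\mu'$ be the centroids of $(a',b)$ and $(a,b')$, and assume by symmetry that $\mu\le\mu'$. Use $\mu$ on $(a,b)$ and $\mu'$ on $(a',b')$. The only change is that the points of $(a,a')$ are reconstructed at $\mu$ instead of $\mu'$, and $\mu$ is at least as near to them.

**Theorem 3.** *Let $X$ be any scalar source of finite variance, and let $\lambda=0$. Then $J$ is convex on $\mathcal M$. Every local minimizer in $\{g\in\mathcal M:0\le g\le M-1\}$ attains the least distortion $D_M^*$ of any $M$-level quantizer.*

*Proof.* First let $g$ be bounded, with values in $\mathbb Z/n$. Put $t_i=\{x:g(x)<i/n\}$. By (2),

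$$J(g)=\frac1n\sum_{i\in\mathbb Z}c(t_i,t_{i+n}). \tag{8}$$

Let $\Theta$ be the multiset of interior cuts among the $t_i$. Discard the pairs $(\alpha,\alpha)$ and $(\beta,\beta)$ from (8). The remaining left ends are $\Theta$ together with $n$ copies of $\alpha$. The right ends are $\Theta$ together with $n$ copies of $\beta$. The sum matches these two lists in increasing order.

Let $g_0,g_1$ be two such compressors, with multisets $\Theta_0,\Theta_1$. Their midpoint has values in $\mathbb Z/(2n)$ and multiset $\Theta_0+\Theta_1$. The union of the matchings for $g_0$ and $g_1$ is thus a matching of the two lists for the midpoint, though possibly not the increasing one.

Whenever two of its pairs $(a,b')$ and $(a',b)$ satisfy $a<a'\le b<b'$, replace them by $(a,b)$ and $(a',b')$. By (7) the cost does not increase. The sum over pairs of the squared difference between the ranks of their ends strictly decreases, so the process stops. It stops at the increasing matching. Therefore

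$$2n\,J\Big(\frac{g_0+g_1}2\Big)\le nJ(g_0)+nJ(g_1). \tag{9}$$

Next, $J$ is continuous in $L^1$ for every $\lambda\ge0$. If $\mathbb E|g(X)-g'(X)|=\epsilon$, then the integer variable $k_Z(X)-k'_Z(X)$ has absolute mean $\epsilon$. Its entropy tends to zero with $\epsilon$ and bounds the difference of the rates.

If the variable being estimated is bounded by $C$, using the same expander for both compressors shows that the distortions differ by at most $4C^2\epsilon$. The general case follows by truncation, since the root of the minimum mean squared error is $1$-Lipschitz in $L^2$ as a function of the variable being estimated.

Any $g\in\mathcal M$ is the $L^1$ limit of

$$g^{(n)}=\max\{-n,\ \min\{n,\ \lfloor ng\rfloor/n\}\}. \tag{10}$$

Thus (9) extends to all of $\mathcal M$, and continuity gives convexity.

Local minimizers on a convex class are now global. By (2), $J\ge D^*_M$ on the stated class. Equality holds for the index function of an optimal quantizer, whose cells can be taken to be intervals. ∎

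### B. Variable Rate

Let $\lambda>0$. Let $X$ have a log-concave density $f$, and let $I$ be the interior of its support. Then $\log f$ is locally Lipschitz on $I$. For an interval $(a,b)$ with probability $p$ and centroid $\mu$, write

$$u=\mu-a,\qquad v=b-\mu,\qquad L_-(a,b)=u^2-\lambda\log p,\qquad L_+(a,b)=v^2-\lambda\log p .$$

We have $\partial_a\mu=uf(a)/p$ and $\partial_b\mu=vf(b)/p$. Differentiation gives

$$\partial_ac=-f(a)(L_--\lambda),\qquad\partial_bc=f(b)(L_+-\lambda), \tag{11}$$

$$\partial_aL_+=-\frac{f(a)}p(2uv-\lambda),\qquad\partial_bL_-=\frac{f(b)}p(2uv-\lambda). \tag{12}$$

An interval with both ends in $I$ is called *wide* if $2uv\ge\lambda$, and *narrow* otherwise. The mixed derivative of $c$ is positive on narrow intervals, so (7) fails for them. We need two auxiliary lemmas to exclude narrow cells.

**Lemma 4.** *The product $uv$ does not decrease when the interval is enlarged. If $a<b$ lie in $I$ and $\kappa=v/u\ge1$, then $f\le f(b)$ to the right of $b$, and*

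$$p/f(b)\ge v+ue^{\kappa-1}. \tag{13}$$

*Proof.* Let $q$ be the probability density on $[a,b]$ with affine logarithm and mean $\mu$. The function $f/p-q$ is orthogonal to affine functions, and the set where it is positive is an interval.

Suppose that this interval contains $b$, and let $x_0$ be its left end. Then $\int(x-x_0)(f/p-q)>0$, which is impossible. Hence $f(b)/p\le q(b)$, and likewise $f(a)/p\le q(a)$.

Integrating the derivative of $(x-\mu)q(x)$ gives

$$uq(a)+vq(b)=1 .$$

Thus both derivatives of $\mu$ lie in $[0,1]$. So neither $u$ nor $v$ decreases when the interval is enlarged.

Now let $v\ge u$. If $f(x)>f(b)$ for some $x>b$, then $f$ is strictly increasing on $(a,b)$, which gives $u>v$. Hence $f\le f(b)$ to the right of $b$.

Write $q(a)=e^sq(b)$, where $s\ge0$. The mean of a truncated exponential and the bound $e^s-1\ge s+s^2/2$ give

$$\frac1{1+\kappa}=\frac1s-\frac1{e^s-1}\ge\frac1{s+2},$$

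with the limiting value $1/2$ at $s=0$. Hence $s\ge\kappa-1$. Finally, $p/f(b)\ge1/q(b)=v+ue^s$. ∎

Call $b\in I$ *stable between $a$ and $d$*, where $a<b<d$, if $x\mapsto c(a,x)+c(x,d)$ has zero derivative at $b$ and has a local minimum there on at least one side.

**Lemma 5.** *Let $a<b$ lie in $I$. If $v\ge u$ and $b$ is stable between $a$ and some $d\le\beta$, then $(a,b)$ is wide. The same conclusion holds if $u\ge v$ and $a$ is stable between some $d\ge\alpha$ and $b$.*

*Proof.* By reflection it suffices to prove the first statement. By scaling we may take $\lambda=2$, so the claim is $uv\ge1$.

Let $(b,d)$ have probability $p'$ and centroid $b+r$. Put

$$A=\frac p{2f(b)},\qquad B=\frac{p'}{2f(b)},\qquad\zeta=\frac{r^2-v^2}2 .$$

Since $f\le f(b)$ on $(b,d)$, we have $B\le r$. From (13), using $e^{\kappa-1}\ge\kappa$ and the arithmetic–geometric mean inequality,

$$A\ge v,\qquad A\ge\sqrt{uv}\,e^{(\kappa-1)/2}. \tag{14}$$

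By (11), stability implies that the $C^1$ function $L_+(a,x)-L_-(x,d)$ vanishes at $b$ and has nonnegative derivative there. These two conditions read

$$B=Ae^\zeta,\qquad 2v-\frac{v^2+1}A+2r-\frac{r^2+1}B\ge0. \tag{15}$$

Multiply the second by $B$. Using $B\le r$ and $2vr\le1+v^2r^2$, we obtain

$$(v^2+1)e^\zeta\le2vr+r^2-1\le(v^2+1)r^2 .$$

Thus

$$r^2-v^2\le4\log r. \tag{16}$$

Let $G(t)=t^2-2\log t$. This function is strictly decreasing on $(0,1]$, and its minimum is $G(1)=1$. The first condition in (15) gives

$$G(v)\ \ge\ v^2-2\log A\ =\ r^2-2\log B\ \ge\ G(r)\ \ge\ 1. \tag{17}$$

We claim that $v\ge1$. Suppose that $v<1$. Then (17) gives $r\ge v$, and (16) then forces $r>1$. For $r>1$ we have $4\log r<r^2-r^{-2}$. This shows that $G(1/r)<G(r)$ and, by (16), that $v>1/r$. Hence $G(v)<G(1/r)<G(r)$, contradicting (17).

Now combine $v^2-2\log A\ge1$ with the second bound in (14) and with $uv=v^2/\kappa$. The result is

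$$v^2-\log v^2\ge\kappa-\log\kappa .$$

Both $v^2$ and $\kappa$ are at least $1$, and $t-\log t$ is increasing on $[1,\infty)$. Hence $v^2\ge\kappa$, which is $uv\ge1$. ∎

Define

$$\mathcal W=\{g\in\mathcal M:\ g(b)-g(a)\le1\text{ for every narrow interval }(a,b)\}.$$

This set is given by linear inequalities, so it is convex.

The next theorem assumes that the compressor has no jump larger than one step. Continuous compressors satisfy this assumption. A larger jump only skips labels, and it can be shortened to one step without changing $J$.

**Theorem 4.** *Let $X$ have a log-concave density, and let $\lambda>0$. Then $J$ is convex on $\mathcal W$. Every local minimizer $g$ in $\mathcal M$ with no jump larger than $1$ belongs to $\mathcal W$ and satisfies*

$$J(g)=\inf_k\Phi(k),$$

*where the infimum is over all quantizers with finitely or countably many cells.*

*Proof.*

*Step 1: convexity.* Suppose that the inner interval $(a',b)$ in (7) is wide. By Lemma 4, (11) and (12), the mixed derivative of $c$ is nonpositive on $(a,a')\times(b,b')$. Integration gives (7). The cases $a=\alpha$ and $b'=\beta$ follow by continuity.

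We can now repeat the proof of Theorem 3. The approximation (10) preserves $\mathcal W$. For a step compressor in $\mathcal W$, every pair in (8) with two interior ends is wide. Otherwise, a slightly larger interval would be narrow, and the compressor would rise by more than $1$ across it.

In each exchange the inner pair has interior ends, so it is wide. Both new pairs contain it. All pairs with interior ends therefore remain wide, and (9) follows.

*Step 2: replacing sections.* Let $g$ be a local minimizer with jumps at most $1$. Put

$$t(y)=\inf\{x\in I:g(x)\ge y\},\qquad T(y)=(t(y+n))_{n\in\mathbb Z},$$

with $\inf\emptyset=\beta$. For a threshold sequence $T$, write $\Phi(T)=\sum_nc(T_n,T_{n+1})$. The function $\Phi(T(y))$ has period $1$, and its average over a period is $J(g)$.

Choose $\epsilon\in(0,1)$ such that $g$ minimizes $J$ within $L^1$ distance $2\epsilon$. A *window* is an interval $W=(y_0,y_0+\epsilon)$. Its *box* is the set of sequences $T$ with $T(y_0)\le T\le T(y_0+\epsilon)$ coordinatewise.

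For $T$ in the box, replace $t$ by the constant $T_n$ on each interval $W+n$. The result is nondecreasing. Up to a null set, it is the threshold function of a compressor $g^T\in\mathcal M$ with $|g^T-g|\le\epsilon$ almost everywhere. Hence

$$0\le J(g^T)-J(g)=\int_W\big[\Phi(T)-\Phi(T(y))\big]dy. \tag{18}$$

Taking $T=T(s)$ for $s\in W$ shows that $\Phi(T(\cdot))$ is nowhere on $W$ below its average over $W$. It is thus almost everywhere constant on each window, and so equals $J(g)$ almost everywhere.

By (18), $\Phi(T)\ge J(g)$ throughout every box. Call a member of a box *tight* if equality holds. For tight $T$, the compressor $g^T$ is again a local minimizer.

*Step 3: tight sequences are stationary.* Let $\eta$ be smooth with compact support in $I$, and move each threshold $x$ to $x+\delta\eta(x)$. Let $\Phi'(T)$ be the derivative of the cost at $\delta=0$.

Only a bounded number of thresholds move, because $g$ is locally bounded. Each cell probability changes by a factor $1+O(\delta)$, because $\log f$ is locally Lipschitz. The distortion terms have bounded derivatives. The difference quotients are therefore bounded uniformly over the sections of $g$ and $g^T$, and we may differentiate under the integral.

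Local minimality of $g$ gives $\int_0^1\Phi'(T(y))\,dy=0$. For tight $T$, subtract the corresponding identity for $g^T$ to obtain

$$\Phi'(T)=\frac1\epsilon\int_W\Phi'(T(y))\,dy .$$

Almost every $T(s)$ is tight. Hence $\Phi'(T(\cdot))$ is almost everywhere constant on each window, and so is almost everywhere zero. It follows that $\Phi'(T)=0$ for every tight $T$ and every $\eta$. By (11), a tight sequence satisfies

$$L_+(T_{n-1},T_n)=L_-(T_n,T_{n+1})\quad\text{whenever }T_{n-1}<T_n<T_{n+1}. \tag{19}$$

*Step 4: the cells are wide.* Call $y$ *regular* if $T(y)$ is tight and its thresholds in $I$ are distinct. Since the jumps of $g$ are at most $1$, the equality $t(y)=t(y+1)\in I$ holds for only countably many $y$. Thus almost every $y$ is regular.

Suppose that $y$ is regular and that $(a,b)=(t(y-1),t(y))$ is narrow. Assume $v\ge u$; the other case is its mirror image. Let $y_1=\sup\{s:t(s)=b\}$. Let $\mathcal Y$ consist of $y$ and the regular points of $(y,y_1)$.

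Take $s,s'\in\mathcal Y$ in a common window. The sequences $T(s)$ and $T(s')$ share the threshold $T_0=b$. Exchange their parts to the right of $b$. The two resulting sequences lie in the box and their costs sum to $2J(g)$, so both are tight. By (19),

$$L_+(t(s-1),b)=L_-(b,t(s'+1))=L_+(t(s'-1),b).$$

Thus $L_+(t(s-1),b)$ is constant on $\mathcal Y$.

For $s\in\mathcal Y$ we have $a\le t(s-1)<b$. Subintervals of a narrow interval are narrow, so $L_+(\cdot,b)$ is strictly increasing on $[a,b)$ by (12). Therefore $t(s-1)=a$ for all $s\in\mathcal Y$.

Choose $s\in\mathcal Y$ and a window that contains both $s$ and $y_1$. Its box permits moving the threshold $b$ of $T(s)$ slightly to the right, and this cannot lower the cost. Together with (19), this shows that $b$ is stable between $a$ and $t(s+1)$. By Lemma 5, $(a,b)$ is wide, which is a contradiction.

If $g$ rose by more than $1$ across a narrow interval, then $(t(y-1),t(y))$ would lie inside that interval for a set of $y$ of positive measure. We have just excluded this. Hence $g\in\mathcal W$.

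*Step 5: comparison with the optimum.* By compactness, some partition $S$ has least cost among the partitions of $I$ into at most $n$ intervals. Remove its empty cells. Every threshold of $S$ is then stable, so its cells with two interior ends are wide by Lemma 5. Its index function $g_S$ thus belongs to $\mathcal W$.

For small $\delta>0$, local minimality and Step 1 give

$$J(g)\le J((1-\delta)g+\delta g_S)\le(1-\delta)J(g)+\delta\Phi(S).$$

Hence $J(g)\le\Phi(S)$ for every $n$.

Finally, take any quantizer and merge all but its first $n-1$ cells. The entropy does not increase, and the added distortion tends to zero as $n\to\infty$. Reassign each $x$ to a label that minimizes the matched $\varphi_i(x)$. This produces interval cells and, by (1), does not increase the cost. Therefore $J(g)\le\inf_k\Phi(k)$. The reverse inequality follows from (2). ∎

Unlike Theorem 3, Theorem 4 needs a hypothesis on the source.

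**Example.** Let $\lambda=1$, and let $X$ take the values $-\xi,-d,0,d,\xi$, where $d=5/(4\xi)$. The three middle values each have probability $\epsilon$, with $\log(1/\epsilon)=\xi^2+\log2-2$. The outer values are equally likely.

As $\xi\to\infty$, the one-cell partition has cost tending to infinity. Every other interval partition has cost $C+\epsilon(\Sigma+o(1))$, where $C$ is bounded and common to all of them. The score $\Sigma$ is a sum of the following terms.

- A cell consisting of $n$ middle values contributes $-n\log n$.
- The value $0$ contributes $1$ if it joins an outer value.
- Each of $\pm d$ contributes $-3/2$ if it joins the nearer outer value, and $7/2$ if it joins the farther one.

The partition $\{-\xi\},\{-d,0,d\},\{\xi\}$ scores $-3\log3<-3$. The partition $\{-\xi,-d\},\{0\},\{d,\xi\}$ scores $-3$. All others score at least $-3/2-2\log2>-3$.

Every section of a compressor near $g=(0,0,1,2,2)$ separates $-d$ from $d$. For large $\xi$, this $g$ is therefore a local minimizer in $\mathcal M$ that is not global.

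## V. Error Uncorrelated with the Source

Let $X$ have zero mean, and put $\sigma^2=\mathbb E\|X\|^2>0$. Akyol and Rose impose uncorrelated error by adding $\lambda_c\,\mathbb E[X\cdot(X-\hat X)]$ to the cost, with $\lambda_c\ge0$. They observe that this only rescales the expander.

Indeed, with $\gamma=1+\lambda_c/2$, completing the square gives $\hat X=\gamma\,\mathbb E[X\mid Y]$. The total cost becomes

$$(1+\lambda_c-\gamma^2)\sigma^2+\gamma^2\Big(\mathbb E\|X-\mathbb E[X\mid Y]\|^2+\frac\lambda{\gamma^2}h(Y)\Big).$$

For each fixed pair of multipliers, Theorems 1–4 therefore apply to the constrained design, with $\lambda/\gamma^2$ in place of $\lambda$. At fixed rate we can also treat the constraint directly.

**Corollary 1.** *Let $X$ be scalar and $M\ge2$. Among $M$-level quantizers with arbitrary shared randomness and with error uncorrelated with $X$, the least distortion is $\sigma^2D_M^*/(\sigma^2-D_M^*)$, and a deterministic quantizer attains it.*

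*Over nondecreasing compressors with values in $[0,M-1]$, the constrained distortion is convex. If $X$ has a log-concave density, its only local minimizer, up to null sets, is the index function of the Lloyd–Max quantizer.*

*Proof.* Let $\tilde X$ be the conditional mean given the label and the shared randomness, and let $D=\mathbb E(X-\tilde X)^2$. Averaging over the shared randomness gives $D\ge D_M^*$. The constraint and the Cauchy–Schwarz inequality give

$$\sigma^4=(\mathbb E[\tilde X\hat X])^2\le(\sigma^2-D)\,\mathbb E\hat X^2 .$$

Hence

$$\mathbb E(\hat X-X)^2=\mathbb E\hat X^2-\sigma^2\ge\frac{\sigma^2D}{\sigma^2-D}.$$

Equality holds for a multiple of $\tilde X$, as in [4]. The right side is convex and strictly increasing in $D$, with value $+\infty$ at $D=\sigma^2$. The first two claims follow from this and Theorem 3.

For a log-concave density, the optimal $M$-level quantizer is unique [11], [12]. Almost every section of a minimizer must then be its index function, and $g=\int_0^1k_z\,dz$. ∎

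The first claim is elementary, and it already shows that the conjecture of [4] fails in dimension one. The last claim says more for the scalar Gaussian source studied there. At fixed rate, no monotone compander whose output depends on the dither is even locally optimal.

## VI. Discussion

We have shown that freezing the dither at a local minimum leaves the cost unchanged, for almost every frozen value. For almost every source in the family (4), local minimality forces the compressor to become a deterministic quantizer, with no annealing. For monotone scalar compressors, the dither makes fixed rate design convex. At variable rate it leaves no spurious local minima for log-concave sources, among compressors that skip no label.

These results concern the design problem in function space. They do not establish convergence of a particular algorithm, and a parametric family of compressors or entropy models can have additional local minima. For the sources of Theorem 2, a trained compressor that remains continuous and nonconstant is not a local minimizer of the objective itself. This is consistent with the explanation proposed in [6], which attributes the remaining smoothness to the networks.

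Several questions remain open. Theorem 2 does not decide the case of a prescribed source, such as an exactly Gaussian vector, and it does not assert global optimality. Lemma 1 uses the product structure of the cubic lattice, and we do not know whether it has a substitute for other lattices. We have also not treated the full matrix constraint $\mathbb E[X(\hat X-X)^T]=0$ in dimension two or more.

## References

[1] L. G. Roberts, "Picture coding using pseudo-random noise," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[2] L. Schuchman, "Dither signals and their effect on quantization noise," *IEEE Trans. Commun. Technol.*, vol. 12, 1964.

[3] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[4] E. Akyol and K. Rose, "On constrained randomized quantization," arXiv:1206.2974, 2012; *IEEE Trans. Signal Process.*, vol. 61, 2013. We refer to the arXiv version.

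[5] J. Ballé, V. Laparra, and E. P. Simoncelli, "End-to-end optimized image compression," in *Proc. ICLR*, 2017.

[6] J. Ballé, P. A. Chou, D. Minnen, S. Singh, N. Johnston, E. Agustsson, S. J. Hwang, and G. Toderici, "Nonlinear transform coding," *IEEE J. Sel. Topics Signal Process.*, vol. 15, 2021; arXiv:2007.03034.

[7] L. Theis and E. Agustsson, "On the advantages of stochastic encoders," arXiv:2102.09270, 2021.

[8] E. Agustsson and L. Theis, "Universally quantized neural compression," in *Proc. NeurIPS*, 2020.

[9] H. Zhang, L. Li, and D. Liu, "On uniform scalar quantization for learned image compression," arXiv:2309.17051, 2023.

[10] P. A. Chou, T. Lookabaugh, and R. M. Gray, "Entropy-constrained vector quantization," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

[11] A. V. Trushkin, "Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

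[12] J. C. Kieffer, "Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[13] X. Wu, "Optimal quantization by matrix searching," *J. Algorithms*, vol. 12, 1991.

[14] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*. Springer, 1983.

[15] K. Murota, *Discrete Convex Analysis*. SIAM, 2003.

[16] J. C. Kieffer, T. M. Jahns, and V. A. Obuljen, "New results on optimal entropy-constrained quantization," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[17] G. J. Sullivan, "Efficient scalar quantization of exponential and Laplacian random variables," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[18] D. Muresan and M. Effros, "Quantization as histogram segmentation: Optimal scalar quantizer design in network systems," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

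[19] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[20] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler, *Oriented Matroids*, 2nd ed. Cambridge University Press, 1999.

[21] S. Ovchinnikov, "Max-min representation of piecewise linear functions," *Beiträge Algebra Geom.*, vol. 43, 2002.
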